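# Estimation and Linear Hypothesis Testing in High-Dimensional Expected Shortfall Regression without Quantile Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected shortfall (ES) regression treats the conditional quantile as a nuisance, and its high-dimensional theory requires both coefficient vectors to be sparse. We remove the requirement on the quantile for every well-conditioned sub-Gaussian design whose support is either known or spans a box. With $s$ nonzero ES coefficients and finite variance, the rate $\sqrt{s\log(p)/n}$ is attained for arbitrary quantile coefficients. We also determine the minimax rate under infinite variance. For linear hypotheses with $s\log p=o(\sqrt n)$, root-$n$ normal inference is possible when $p\le n/\log^4n$ and impossible in general when $p/n\to\infty$. When $p\ge n^{1+\epsilon}$, an unrestricted quantile costs exactly a factor of order $\sqrt{\log p}$. The results rest on a sharp comparison inequality: the Gaussian average of any norm on $\mathbb R^p$ is at most $C\sqrt{\log p}$ times its average under any isotropic sub-Gaussian law.

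**Keywords:** expected shortfall, Gaussian width, heavy-tailed data, minimax rate, stochastic localization

## 1. Introduction

Value-at-risk reports a quantile of an outcome, and expected shortfall reports the average outcome beyond that quantile. For a continuous variable $Y$ and $\alpha\in(0,1)$, write $Q_\alpha(Y)$ for the quantile and $E_\alpha(Y)=\mathbb E\{Y\mid Y\le Q_\alpha(Y)\}$ for the ES. No loss function elicits ES alone (Gneiting, 2011), but the pair is elicitable (Fissler and Ziegel, 2016). Regression on $X\in\mathbb R^p$ is therefore usually based on the joint model

$$Q_\alpha(Y|X)=X^{\mathrm T}\beta^*,\qquad E_\alpha(Y|X)=X^{\mathrm T}\theta^*.\tag{1}$$

Barendse (2020) proposed estimating $\beta^*$ first and then regressing an orthogonal pseudo-response on $X$. He et al. (2023) made the second step robust and obtained normal approximations when $p^2$ is small relative to $n$. Barendse (2023) and Zhang et al. (2023) introduced penalized versions. Wu et al. (2025) combined penalization with the Huber loss and tested linear hypotheses under the condition $\max(\|\beta^*\|_0,\|\theta^*\|_0)\log p=o(\sqrt n)$. Recent work on renewable estimation and backtesting retains the two-step structure (Rao et al., 2026; Du et al., 2026). Li et al. (2026) develop a different approach to ES regression through optimization.

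In these high-dimensional results, the nuisance $\beta^*$ is restricted as severely as the target $\theta^*$. We ask whether that is necessary. Our starting point is that the two functions in (1) cannot cross, while the usual moment condition keeps them a bounded distance apart. Hence $\beta^*-\theta^*$ defines a linear function that is bounded on the support of $X$. We prove that, for **every** well-conditioned sub-Gaussian design, such vectors form a set of Gaussian width $O(\sqrt{\log p})$, the same order as the unit $\ell_1$-ball.

Suppose that only $\theta^*$ is sparse, and that the support of $X$ is known or spans a box. We obtain the following results.

1. The minimax estimation rate is the same as if $\beta^*$ were equally sparse. We find this rate for every moment order $q\in(1,2]$ (Theorems 3 and 4).
2. If $p\le n/\log^4n$, a second-order correction gives root-$n$ normal inference for every linear functional (Theorem 8). If $p/n\to\infty$, no estimator is uniformly root-$n$ consistent (Theorem 9).
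3. For $p\ge n^{1+\epsilon}$, the optimal rate for a linear functional is $\sqrt{\log(p)/n}$. Ordinary debiased intervals nevertheless remain valid for almost all members of any orthonormal family of $m\gg\log p$ admissible loadings (Theorem 7).

Some information about the support is necessary. Without it, uniformly consistent estimation is impossible (Proposition 11).

On a cube, non-crossing of linear quantiles is known to be an $\ell_1$-type constraint (Bondell et al., 2010; Szendrei et al., 2024). Yang and Tokdar (2017) describe the constraint on general convex domains. To bound its size for arbitrary sub-Gaussian designs, we prove a converse to Talagrand's comparison inequality (Theorem 1).

That converse is classical for independent signs (Ledoux and Talagrand, 1991, Section 4.2). Bizeul and Klartag (2025) proved it for log-concave vectors, and their bound became sharp through the work of Letwin (2026); see Bizeul (2026, Theorem 1.2). We borrow their use of stochastic localization (Eldan, 2013) and martingale comparison. Without log-concavity the localized covariance can degenerate. We overcome this by localizing in dyadic blocks, trimming, and averaging independent copies. We are not aware of an earlier proof for general sub-Gaussian vectors.

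**Notations:** Let $L=\log p$ with $p\ge3$, and let $G\sim\mathcal N(0,I_p)$. The Gaussian width of $T\subset\mathbb R^p$ is $w(T)=\mathbb E\sup_{v\in T}|G^{\mathrm T}v|$. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ denote the operator, Frobenius and entrywise maximum norms. Unless stated otherwise, the constants $c,C$ and those in $\lesssim$ depend only on $\alpha$ and on the constants $A,q$ below. Limits are taken as $n,p\to\infty$ along arbitrary sequences of laws with these constants fixed, so they hold uniformly.

## 2. Preliminaries

### 2.1 The Joint Model and the Pseudo-Response

Let $(Y_i,X_i)_{i=1}^n$ be i.i.d. from (1). Put $\varepsilon=Y-X^{\mathrm T}\beta^*$ and $\varepsilon_-=\min(\varepsilon,0)$. Let $F(\cdot|X)$ and $f(\cdot|X)$ be the conditional distribution function and density of $\varepsilon$. Define

$$Z(\beta)=X^{\mathrm T}\beta-\alpha^{-1}(X^{\mathrm T}\beta-Y)_+,\qquad \xi=Z(\beta^*)-X^{\mathrm T}\theta^*,\qquad b(x,t)=\int_0^t\{F(y|x)-\alpha\}\,dy.$$

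The pseudo-response $Z(\beta)$ is $\alpha^{-1}$-Lipschitz in $X^{\mathrm T}\beta$. Let $\rho_\alpha$ be the check loss and $t=X^{\mathrm T}(\beta-\beta^*)$. Integration by parts gives

$$\mathbb E\{\rho_\alpha(\varepsilon-t)-\rho_\alpha(\varepsilon)|X\}=b(X,t),\qquad \mathbb E\{Z(\beta)|X\}=X^{\mathrm T}\theta^*-b(X,t)/\alpha.\tag{2}$$

### 2.2 The Gap between Quantile and Expected Shortfall

Let $\delta^*=\beta^*-\theta^*$, so that $X^{\mathrm T}\delta^*=\mathbb E(|\varepsilon_-|\,|X)/\alpha$. If $\mathbb E(|\varepsilon_-|^q|X)\le A$ with $q>1$ and $A\ge1$, then

$$\delta^*\in K:=\{v\in\mathbb R^p:|x^{\mathrm T}v|\le M\text{ for all }x\in\operatorname{supp}(X)\},\qquad M=A/\alpha.\tag{3}$$

We say that the support *spans a box* if $X=(1,W^{\mathrm T})^{\mathrm T}$ and the closed convex hull of $\operatorname{supp}(W)$ contains an axis-parallel box with all sides at least $1/A$. This covers binary or continuous covariates with full product support, whether or not they are independent.

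## 3. Robust Expected Shortfall Regression with an Unrestricted Quantile

Assume $\|\theta^*\|_0\le s$, where $s\ge1$. Let $\mathcal N(\eta)$ be a smallest Euclidean $\eta$-net of $K$. For $q\in(1,2]$, put

$$\kappa=1-1/q,\qquad\eta_0=(L/n)^{1/4},\qquad\eta_1=(L/n)^{\kappa/(1+2\kappa)}.$$

**Estimation.** Let $\widehat{\mathcal Q}$ be the average check loss on half of the sample, and compute

$$\widehat\beta\in\operatorname{argmin}\{\widehat{\mathcal Q}(\beta):\beta=\gamma+\delta,\ \|\gamma\|_0\le s,\ \delta\in\mathcal N(\eta_0)\}.\tag{4}$$

Let $\ell_\tau$ be the Huber loss, with derivative $\psi_\tau(t)=\operatorname{sign}(t)\min(|t|,\tau)$. Let $\widehat{\mathcal L}_\tau(\theta)$ be the average of $\ell_\tau\{Z_i(\widehat\beta)-X_i^{\mathrm T}\theta\}$ over the other half. With a diverging $\tau$, as in Sun et al. (2020), define

$$\widehat\theta\in\operatorname*{argmin}_\theta\{\widehat{\mathcal L}_\tau(\theta)+\lambda\|\theta\|_1\},\qquad\tau=\{n/(sL)\}^{1/q},\quad\lambda=Cs^{-1/2}(sL/n)^\kappa,\tag{5}$$

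$$\check\theta\in\operatorname{argmin}\{\widehat{\mathcal L}_\tau(\theta):\theta\in\widehat\beta-\mathcal N(\eta_1)\},\qquad\tau=(n\eta_1^2/L)^{1/q}.\tag{6}$$

Here $C$ is a sufficiently large constant. Proposition 6 gives convex replacements for the net searches.

**First-order inference.** Let $\omega^*=a^{\mathrm T}\theta^*$ with $\|a\|_2=1$. We use cross-fitting (Chernozhukov et al., 2018) with two equal folds, called pilot and main. On the pilot fold, compute $\widehat\beta$, compute $\widehat\theta$ with $q=2$, and let $\widehat u$ minimize $\|a-\widehat\Sigma u\|_\infty$ subject to $\|u\|_1\le A$, where $\widehat\Sigma$ is the pilot Gram matrix. On the main fold, form

$$a^{\mathrm T}\widehat\theta+\frac2n\sum_i\widehat g_i,\qquad\widehat g_i=\widehat u^{\mathrm T}X_i\{Z_i(\widehat\beta)-X_i^{\mathrm T}\widehat\theta\}.$$

Exchange the folds and average the two results to obtain $\widehat\omega$. Put $\widehat\sigma^2=n^{-1}\sum_{i=1}^n\widehat g_i^2$.

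**Second-order inference.** When $p<n$, we estimate the quadratic bias in (2), in the spirit of Robins et al. (2008) and Newey and Robins (2018). Divide the pilot fold into four equal parts, and compute $\widehat\beta$ on the first. Put

$$h=1/\log n,\qquad k_i=(2h)^{-1}\mathbb 1(|Y_i-X_i^{\mathrm T}\widehat\beta|\le h).$$

Let $\widehat H$ be the average of $k_iX_iX_i^{\mathrm T}$ over the second part. Let $d_1$ and $d_2$ be the averages of $\widehat H^{-1}X_i\{\mathbb 1(Y_i\le X_i^{\mathrm T}\widehat\beta)-\alpha\}$ over the third and fourth parts. On the main fold, with Gram matrix $\widetilde\Sigma$ and weights $w_i=a^{\mathrm T}\widetilde\Sigma^{-1}X_i$, form

$$\frac2n\sum_iw_i\Big\{Z_i(\widehat\beta)+\frac{k_i}{2\alpha}(X_i^{\mathrm T}d_1)(X_i^{\mathrm T}d_2)\Big\}.\tag{7}$$

Exchange the folds and average to obtain $\widetilde\omega$. Put $\widetilde\sigma^2=n^{-1}\sum_{i=1}^nw_i^2\widehat\xi_i^2$, where the $\widehat\xi_i$ are the within-fold least squares residuals of $Z_i(\widehat\beta)$ on $X_i$.

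## 4. Theoretical Analysis

Fix $A\ge1$ and let $\Sigma=\mathbb E(XX^{\mathrm T})$.

**Condition 1** *We have $\|X^{\mathrm T}v\|_{\psi_2}\le A\|v\|_2$ for all $v$, and $\lambda_{\min}(\Sigma)\ge1/A$.*

**Condition 2** *Almost surely, $f(0|X)\ge1/A$, $f(t|X)\le A$ and $|f(t|X)-f(0|X)|\le A|t|$ for all $t$.*

**Condition 3** *For some $q\in(1,3]$, $\mathbb E(|\varepsilon_-|^q|X)\le A$ almost surely.*

Condition 2 implies

$$0\le b(x,t)\le At^2/2,\qquad|b(x,t)-f(0|x)t^2/2|\le A|t|^3/6.\tag{8}$$

For a fixed design $P_X$, let $\mathcal P(P_X,s,q)$ be the class of laws satisfying (1), Conditions 2 and 3, and $\|\theta^*\|_0\le s$. No sparsity is imposed on $\beta^*$.

Our lower bounds hold for every *product design*. By this we mean $X=(1,W_2,\dots,W_p)^{\mathrm T}$, where the $W_j$ are i.i.d. with mean zero, variance one and $|W_j|\le B$. In those bounds, $A$ is at least a constant $A_0(\alpha,B)$, and the other constants may depend on $B$.

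### 4.1 The Size of the Nuisance Space

**Theorem 1** *Let $U\in\mathbb R^p$ have mean zero and identity covariance. Suppose that $\mathbb Ee^{v^{\mathrm T}U}\le e^{\nu^2\|v\|_2^2/2}$ for all $v$. Then every seminorm $\varphi$ on $\mathbb R^p$ satisfies*

$$\mathbb E\varphi(G)\le C_\nu\sqrt{\log p}\;\mathbb E\varphi(U),$$

*where $C_\nu$ depends only on $\nu$.*

The coordinates of $U$ may be dependent and its law may be discrete. The order is sharp, as independent signs and $\varphi=\|\cdot\|_\infty$ show.

**Corollary 2** *Under Condition 1,*

$$\sup_{v\in K}\|v\|_2\lesssim1,\qquad w(K)\lesssim\sqrt L,\qquad\log|\mathcal N(\eta)|\lesssim L/\eta^2.$$

*If the support spans a box, then also $\sup_{v\in K}\|v\|_1\lesssim1$.*

### 4.2 Minimax Rates of Estimation

**Theorem 3** *Assume Conditions 1–3 with $q\le2$, and let $sL\le cn$. With probability at least $1-C/p$,*

$$\|\widehat\beta-\beta^*\|_2^2\lesssim sL/n+\sqrt{L/n},\tag{9}$$

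$$\|\widehat\theta-\theta^*\|_2+s^{-1/2}\|\widehat\theta-\theta^*\|_1\lesssim(sL/n)^\kappa,\tag{10}$$

$$\|\check\theta-\theta^*\|_2\lesssim\sqrt{sL/n}+\eta_1.\tag{11}$$

Using whichever estimator has the smaller bound gives the rate

$$r_n=\sqrt{\frac{s\log p}n}+\min\Big\{\Big(\frac{s\log p}n\Big)^{\frac{q-1}q},\ \Big(\frac{\log p}n\Big)^{\frac{q-1}{3q-2}}\Big\}.$$

**Theorem 4** *Let $P_X$ be a product design, and let $q\le2$, $2\le s\le\sqrt p$, $sL\le n$ and $p\ge C$. Every estimator $\bar\theta$ satisfies*

$$\sup_{\mathcal P(P_X,s,q)}\mathbb P(\|\bar\theta-\theta^*\|_2\ge cr_n)\ge1/2.$$

*This remains true under the additional restriction $\|\beta^*\|_0\le s$.*

**Remark 5** *For $q=2$, $r_n\asymp\sqrt{s\log(p)/n}$, the rate that Wu et al. (2025) obtain with two sparsity assumptions. For $q<2$ there are three regimes. The rate is $(sL/n)^\kappa$ up to $s\asymp(n/L)^{2\kappa/(1+2\kappa)}$, and it is then constant in $s$ up to $s\asymp(n/L)^{1/(1+2\kappa)}$. Beyond that point it equals the Gaussian-noise rate, although the variance may be infinite.*

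**Proposition 6** *Assume the conditions of Theorem 3, and let $\lambda_0=C\sqrt{L/n}$ with $C$ large.*

*(a) For any design, (10) remains valid if $\widehat\beta=\widehat\gamma+\widehat\delta$, where $(\widehat\gamma,\widehat\delta)$ minimizes $\widehat{\mathcal Q}(\gamma+\delta)+\lambda_0\|\gamma\|_1$ over $\mathbb R^p\times K$.*

*(b) If the support spans a box, (9)–(11) remain valid when $\widehat\beta$ minimizes $\widehat{\mathcal Q}(\beta)+\lambda_0\|\beta\|_1$ and $\check\theta$ minimizes $\widehat{\mathcal L}_\tau(\theta)+C\eta_1^2\|\theta-\widehat\beta\|_1$, with $\tau$ as in (6).*

*When $q=2$, one may also take $\tau\asymp\sqrt{n/L}$ in (5).*

Part (b) needs no further knowledge of the support. For $q=2$, the resulting $\widehat\theta$ is a sample-split version of the estimator of Wu et al. (2025).

### 4.3 Linear Hypotheses

The next two theorems hold with either (4) or the first step of Proposition 6(b). Following the loading condition of Wu et al. (2025), call a unit vector $a$ *admissible* if $u=\Sigma^{-1}a$ satisfies $\|u\|_1\le A$.

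**Theorem 7** *Assume Conditions 1–3 with $q=3$, $sL=o(\sqrt n)$ and $L^3=o(n)$. There is a random vector $B_n$, not depending on $a$, such that $\mathbb P(\|B_n\|_2^2\le CL)\to1$ and, uniformly over admissible $a$,*

$$\sqrt n(\widehat\omega-\omega^*)=\frac1{\sqrt n}\sum_{i=1}^nu^{\mathrm T}X_i\xi_i+a^{\mathrm T}B_n+o_{\mathbb P}(1).\tag{12}$$

*In particular, $\widehat\omega-\omega^*=O_{\mathbb P}(\sqrt{L/n})$. If $a_1,\dots,a_m$ are orthonormal and admissible, and $m/L\to\infty$, then*

$$\frac1m\sum_{j=1}^m\sup_x\Big|\mathbb P\Big\{\frac{\sqrt n(\widehat\omega_j-\omega_j^*)}{\widehat\sigma_j}\le x\Big\}-\Phi(x)\Big|\to0.$$

**Theorem 8** *Assume Conditions 1–3 with $q=3$, $sL=O(\sqrt n)$ and $p\le n/\log^4n$. For every sequence of unit vectors $a$, we have $\widetilde\sigma\asymp1$ with probability tending to one, and*

$$\sqrt n(\widetilde\omega-\omega^*)/\widetilde\sigma\xrightarrow{d}\mathcal N(0,1).$$

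*Moreover, $\widetilde\omega$ differs by $o_{\mathbb P}(n^{-1/2})$ from the oracle $n^{-1}\sum_iw_iZ_i(\beta^*)$.*

**Theorem 9** *Let $P_X$ be a product design, and let $s\ge2$, $p\ge n\ge C$ and $L\le n$. For every $a$ and every estimator $\bar\omega$,*

$$\sup_{\mathcal P(P_X,s,3)}\mathbb P\Big\{|\bar\omega-a^{\mathrm T}\theta^*|\ge c\|a\|_\infty\sqrt{\frac{\log(e+p/n)}n}\Big\}\ge\frac16.$$

For a product design, $\Sigma=I_p$, so every admissible loading has $\|a\|_\infty\ge\|a\|_2^2/\|a\|_1\ge1/A$. Theorem 9 therefore excludes root-$n$ estimation when $p/n\to\infty$. It matches Theorem 7 when $p\ge n^{1+\epsilon}$.

**Remark 10** *The proof of Theorem 8 uses sparsity only through (9). If $|X^{\mathrm T}\theta^*|\le M$ almost surely, then $\beta^*\in2K$. Using $\gamma=0$ and a net of $2K$ in (4) then gives Theorem 8 with no sparsity assumption on either vector.*

**Proposition 11** *Let $p\ge n^2+2$, and let $A$ be sufficiently large. Consider the union of $\mathcal P(P_X,2,3)$ over all designs satisfying Condition 1. Over this union, every estimator satisfies $\sup\mathbb P(\|\bar\theta-\theta^*\|_2\ge c)\ge1/6$.*

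## 5. Discussion

In model (1), sparsity of the ES coefficients already constrains the quantile. Given the support, a separate sparsity assumption on $\beta^*$ does not improve the minimax estimation rate. In the setting of Theorem 7, it improves the rate for a linear functional by at most $\sqrt{\log p}$.

These conclusions use the validity of (1) on the entire support, including regions of very small probability. We keep $\alpha$ fixed, and our sub-Gaussian condition differs from the bounded-coordinate condition of Wu et al. (2025). For general supports, the estimators attaining (9) and (11) are not computationally efficient. The exact rate for linear functionals in the window $n/\log^4n<p\le n^{1+o(1)}$ remains open.

## Appendix A. Auxiliary Lemmas

The first lemma is a time-dependent form of Bizeul and Klartag (2025, Proposition 3.2).

**Lemma 12** *Let $(S_t)_{t\le\bar t}$ be a continuous square-integrable martingale in $\mathbb R^p$ with $S_0=0$ and $d[S]_t=V_t\,dt$. Suppose that $V_t\succeq V_t^0\succeq0$, where $V_t^0$ is deterministic and bounded. Then $\mathbb E\varphi(S_{\bar t})\ge\mathbb E\varphi\{(\int_0^{\bar t}V_t^0dt)^{1/2}G\}$ for every seminorm $\varphi$.*

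For the next two lemmas, assume Conditions 1–3 with $q\le2$, and let $c_0$ be a small constant. We treat two convex loss differences $\mathcal D$, each with a bias $\eta$ and a noise level $\sigma(D)$.

- **Quantile case.** Fix $\beta^\circ$ with $\eta=\|\beta^\circ-\beta^*\|_2\le c_0$. Put $\mathcal D(v)=\widehat{\mathcal Q}(\beta^\circ+v)-\widehat{\mathcal Q}(\beta^\circ)$ and $\sigma(D)=\sqrt{D/n}$.
- **Huber case.** Condition on $\widehat\beta$ and write $\Delta=\widehat\beta-\beta^*$. Assume $\|\Delta\|_2\le1$ and $\tau\ge C$, and fix $\theta^\circ$ with $\|\theta^\circ-\theta^*\|_2\le1$. Put $\mathcal D(v)=\widehat{\mathcal L}_\tau(\theta^\circ+v)-\widehat{\mathcal L}_\tau(\theta^\circ)$ and
$$\eta=\|\theta^\circ-\theta^*\|_2+\|\Delta\|_2^2+\tau^{1-q},\qquad\sigma(D)=\sqrt{\tau^{2-q}D/n}+\tau D/n.$$

**Lemma 13** *Let $T$ lie in the convex hull of at most $e^D$ fixed vectors of norm at most $r$, where $D\ge L$. In either case, with probability at least $1-3/p$,*

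$$\mathcal D(v)\ge c\|v\|_2^2-C\eta^2-Cr\sigma(D)\quad\text{for all }v\in T\text{ with }\|v\|_2\le c_0.$$

*In the quantile case, the bound holds for any fixed bounded $T$, with $r\sigma(D)$ replaced by $\bar w(T)/\sqrt n$, where $\bar w(T)=w(T)+\sqrt L\sup_{v\in T}\|v\|_2$.*

**Lemma 14** *In either case, each statement below holds with probability at least $1-3/p$, provided its bound on $\|\widehat v\|_2$ is below a sufficiently small constant.*

*(a) Let $\mathcal V$ be a fixed union of at most $e^D$ subspaces of dimension at most $D$, where $D\ge L$. If $\widehat v\in\mathcal V$ and $\mathcal D(\widehat v)\le0$, then $\|\widehat v\|_2\lesssim\eta+\sigma(D)$.*

*(b) Fix $\gamma\in\mathbb R^p$, an index set $S$, $\lambda\ge C\sigma(L)$, and a positive $\mathcal E\ge\eta^2+|S|\lambda^2+\lambda\|\gamma_{S^c}\|_1$. Any minimizer $\widehat v$ of $\mathcal D(v)+\lambda\|\gamma+v\|_1$ satisfies $\|\widehat v\|_2^2\lesssim\mathcal E$ and $\|\widehat v\|_1\lesssim\mathcal E/\lambda$.*

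## Appendix B. Proof of Main Results

Auxiliary symbols are local to each proof.

### B.1 Proof of Theorem 1

Put $w=\mathbb E\varphi(G)$ and $T=\mathbb E\{\nabla\varphi(G)G^{\mathrm T}\}$. The matrix $T$ is the Hessian at zero of the convex function $x\mapsto\mathbb E\varphi(x+G)$, so it is symmetric and positive semidefinite. Homogeneity gives $\operatorname{tr}T=w$. Since $\varphi(y)\ge\langle\nabla\varphi(x),y\rangle$,

$$\mathbb E\varphi(\Lambda G)\ge\operatorname{tr}(T\Lambda)\quad\text{for every matrix }\Lambda.\tag{13}$$

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $T$. For $0\le j\le J=\lfloor\log_2p\rfloor$, let $P_j$ project onto the eigenvectors with indices in $[2^j,2^{j+1})$. Then $\|TP_j\|_2=\lambda_{2^j}$, and monotonicity gives

$$\sum_j2^j\lambda_{2^j}\le2w.\tag{14}$$

Set $\delta=1/(16\nu^2)$, $R=16\sqrt2\,\nu^2$, $I_j=[j\delta,(j+1)\delta)$ and $\bar t=(J+1)\delta$. Write $P(t)=P_j$ for $t\in I_j$.

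*Step 1: Localization in blocks.* Observe $dO_t=P(t)U\,dt+dB_t^0$, where $B^0$ is an independent Brownian motion. Let $\mu_t$ and $\Gamma_t$ be the conditional mean and covariance of $U$ given $(O_r)_{r\le t}$. The filtering equation (Liptser and Shiryaev, 2001, Theorem 8.1) states that

$$d\mu_t=\Gamma_tP(t)\,dB_t,$$

where $B$ is a Brownian motion in the observation filtration.

Let $\mathrm{KL}_t$ be the relative entropy of the conditional law of $U$ with respect to its original law. The entropy variational inequality gives $v^{\mathrm T}\mu_t\le\mathrm{KL}_t+\nu^2\|v\|_2^2/2$ for all $v$. Hence $\|\mu_t\|_2^2\le2\nu^2\mathrm{KL}_t$.

By time $(j+1)\delta$, fewer than $2^{j+1}$ coordinates have been observed, each through a Gaussian channel with signal-to-noise ratio $\delta$. The mutual information $\mathbb E\,\mathrm{KL}_{(j+1)\delta}$ is therefore at most $2^j\delta$. By the Itô isometry,

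$$e_j:=\mathbb E\int_0^{(j+1)\delta}\|\Gamma_tP(t)\|_F^2\,dt=\mathbb E\|\mu_{(j+1)\delta}\|_2^2\le2\nu^2\delta\,2^j.\tag{15}$$

*Step 2: Trimming.* We define predictable projections $\Pi_t\preceq P(t)$ and matrices $D_t=\Gamma_t\Pi_t$, one block at a time. Given $Q_j=\int_0^{j\delta}D_tD_t^{\mathrm T}dt$, let $E_j$ be the span of its eigenvectors with eigenvalues exceeding $R^2\delta$. For $t\in I_j$, let $\Pi_t$ project onto the vectors $z\in\operatorname{range}(P_j)$ such that

- $z$ is orthogonal to every right singular vector of $\Gamma_tP_j$ with singular value exceeding $R$, and
- $\Gamma_tz$ is orthogonal to $E_j$.

The increment $Q_{j+1}-Q_j$ has norm at most $R^2\delta$ and is supported on $E_j^\perp$. That subspace is invariant under $Q_j$, and $Q_j\preceq R^2\delta I$ on it. By induction,

$$\Big\|\int_0^{\bar t}D_tD_t^{\mathrm T}dt\Big\|_2\le2R^2\delta.\tag{16}$$

Counting the linear constraints gives

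$$\operatorname{rank}(P_j-\Pi_t)\le\|\Gamma_tP_j\|_F^2/R^2+\operatorname{tr}(Q_j)/(R^2\delta).$$

Since $\mathbb E\operatorname{tr}Q_j\le e_j$, it follows that

$$\mathbb E\int_{I_j}\|P_j-\Pi_t\|_F^2\,dt\le2e_j/R^2.\tag{17}$$

*Step 3: The trimmed mean retains the width.* Let $\Lambda_t=\mathbb ED_t$. We have $\mathbb E\Gamma_t=I-\mathbb E\mu_t\mu_t^{\mathrm T}$, and $T$ commutes with $P_j$. Thus, for $t\in I_j$,

$$\operatorname{tr}(T\Lambda_t)\ge\operatorname{tr}(TP_j)-\lambda_{2^j}e_j-\lambda_{2^j}\,\mathbb E\big(\|\Gamma_tP_j\|_F\|P_j-\Pi_t\|_F\big).$$

Integrating, and using Cauchy–Schwarz with (14), (15) and (17), we obtain

$$\int_0^{\bar t}\operatorname{tr}(T\Lambda_t)\,dt\ge\delta w-\Big(\delta+\frac{\sqrt2}R\Big)\sum_j\lambda_{2^j}e_j\ge\frac{\delta w}2.$$

Let $\mathcal G=\int_0^{\bar t}\Lambda_t\,dB_t$. The vector $G'=\delta^{-1/2}\int_0^{\bar t}P(t)\,dB_t$ is standard Gaussian. Since $\Lambda_tP(t)=\Lambda_t$, we have $\mathbb E(\mathcal G|G')=\delta^{-1/2}(\int\Lambda_tdt)G'$. Jensen's inequality and (13) give

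$$\mathbb E\varphi(\mathcal G)\ge\sqrt\delta\,w/2.\tag{18}$$

*Step 4: Averaging.* Take $m$ independent copies $(\mu^i,D^i)$ and a further independent Brownian motion $B'$. Put

$$\bar D_t=\frac1m\sum_iD_t^i,\qquad N_t=\bar D_t-\Lambda_t,\qquad S_t=\frac1{\sqrt m}\sum_i\mu_t^i+\int_0^tN_r\,dB'_r.$$

The quadratic variation rate of $S$ satisfies

$$\frac1m\sum_i\Gamma_t^iP(t)\Gamma_t^i+N_tN_t^{\mathrm T}\succeq\bar D_t\bar D_t^{\mathrm T}+N_tN_t^{\mathrm T}\succeq\tfrac12\Lambda_t\Lambda_t^{\mathrm T}.$$

Given the copies, $\int N\,dB'$ is centered Gaussian with covariance $\int N_tN_t^{\mathrm T}dt$. Also, $\mathbb E\varphi(\mu^i_{\bar t})\le\mathbb E\varphi(U)$ by Jensen's inequality. Lemma 12 and (18) therefore yield

$$2^{-3/2}\sqrt\delta\,w\le\mathbb E\varphi(S_{\bar t})\le\sqrt m\,\mathbb E\varphi(U)+w\,\mathbb E\Big\|\int_0^{\bar t}N_tN_t^{\mathrm T}dt\Big\|_2^{1/2}.\tag{19}$$

View $D^i$ as the operator $g\mapsto\int D_t^ig(t)\,dt$ from $L^2([0,\bar t];\mathbb R^p)$ to $\mathbb R^p$. By (16), its squared norm is at most $2R^2\delta$. The last expectation in (19) is the expected operator norm of $m^{-1}\sum_i(D^i-\mathbb ED^i)$.

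Conditionally on the copies, the $m$ operators vanish on the orthogonal complement of a common subspace of dimension at most $mp$. They can therefore be represented as $p\times mp$ matrices. Symmetrization and the matrix Khintchine inequality (Tropp, 2015, Theorem 4.1.1) bound the expectation by

$$4R\sqrt{\delta\log\{(m+1)p\}/m}.$$

For $m=\lceil C'_\nu\log p\rceil$ with $C'_\nu$ large, this is at most $\sqrt\delta/10$. Rearranging (19) gives $w\le4\sqrt{m/\delta}\,\mathbb E\varphi(U)$. ∎

### B.2 Proof of Corollary 2

For $v\in K$, we have $\|v\|_2^2/A\le\mathbb E(X^{\mathrm T}v)^2\le M^2$.

Apply Theorem 1 to $U=\epsilon\Sigma^{-1/2}X$, where $\epsilon$ is an independent sign, and to $\varphi(z)=\sup_{v\in K}|z^{\mathrm T}\Sigma^{1/2}v|$. Since $\varphi(U)\le M$, we obtain $\mathbb E\varphi(G)\lesssim\sqrt L$. As $\Sigma\succeq I/A$, Jensen's inequality gives $w(K)\le\sqrt A\,\mathbb E\varphi(G)$. Sudakov's inequality gives the entropy bound.

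If the support spans a box, the oscillation of $x^{\mathrm T}v$ over that box is at least $A^{-1}\sum_{j\ge2}|v_j|$ and at most $2M$. Together with $|v_1|\le\|v\|_2$, this proves the last claim. ∎

### B.3 Proof of Theorem 3

Choose $\delta^\circ\in\mathcal N(\eta_0)$ within $\eta_0$ of $\delta^*$, and set $\beta^\circ=\theta^*+\delta^\circ$. This point is feasible in (4). The vector $\widehat\beta-\beta^\circ$ lies in a fixed union of at most $p^s|\mathcal N(\eta_0)|$ subspaces of dimension at most $2s+1$. By Corollary 2, Lemma 14(a) applies with $D\asymp sL+\sqrt{nL}$. This proves (9).

Condition on $\widehat\beta$ satisfying (9). In particular, $\|\Delta\|_2^2\lesssim\sqrt{sL/n}\le(sL/n)^\kappa$.

For (5), take $\theta^\circ=\theta^*$. Then $\eta\lesssim(sL/n)^\kappa$ and $\sigma(L)\le2s^{-1/2}(sL/n)^\kappa$. Lemma 14(b) with $\gamma=\theta^*$ and $S=\operatorname{supp}(\theta^*)$ proves (10).

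For (6), take $\theta^\circ=\widehat\beta-\delta^\circ$, where now $\delta^\circ\in\mathcal N(\eta_1)$ is within $\eta_1$ of $\delta^*$. The vector $\check\theta-\theta^\circ$ lies on one of $|\mathcal N(\eta_1)|$ fixed lines. With $D\asymp L/\eta_1^2$, we have $\tau^{1-q}=\eta_1$, $\sigma(D)\lesssim\eta_1$ and $\eta\lesssim\|\Delta\|_2+\eta_1$. Lemma 14(a), (9) and $\eta_0\le\eta_1$ prove (11). ∎

### B.4 Proof of Theorem 4

Let $1\le k\le s-1$. There is a family of $k$-subsets $S$ of $\{2,\dots,p\}$ with log-cardinality at least $ckL$ and pairwise symmetric differences of size at least $k/2$ (Massart, 2007, Lemma 4.10). Put $v_S=\rho k^{-1/2}1_S$ and $t=X^{\mathrm T}v_S$. These vectors are $\rho/\sqrt2$-separated.

First take $Y=t+e$, with $e$ independent standard normal. The one-observation divergence from the law with $t=0$ is $\rho^2/2$. Fano's inequality with $k=s-1$ gives the lower bound $c\sqrt{sL/n}$.

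For the heavy-tailed term, suppose that $\bar t:=B\rho\sqrt k\le\alpha/48$, so that $|t|\le\bar t$. Let $l(t)$ be the least integer $l\ge0$ with $2|t|\le\rho2^l$. For $0\le l\le l(\bar t)$, define

$$\tau_l=\max\{1,(\rho4^l)^{-1/(q-1)}\},\qquad\pi_l=\rho2^l/\tau_l.$$

Then $\sum_l\pi_l\le8\bar t$ and $\sum_l\pi_l\tau_l^q\le\sum_l(2^{-l}+\rho2^l)\le3$.

Let $g$ be the uniform density on $[-\alpha,-\alpha/2]$, and let $g_l$ be its translate to the left by $\tau_l$. Give $Y$ the conditional density

$$f_t=\mathbb 1_{[-\alpha,1-\alpha]}+\sum_l\pi_l(g_l-g)+\frac t{\tau_{l(t)}}(g_{l(t)}-g).$$

Since $|t|/\tau_{l(t)}\le\pi_{l(t)}/2$, this is a bounded density. It equals one near zero and has a bounded $q$-th moment. Its $\alpha$-quantile is zero, and its ES is a constant minus $t/\alpha$. Thus the law belongs to $\mathcal P(P_X,s,q)$, with $\beta^*=0$.

We have $f_0\ge\pi_lg_l$, and $f_0\ge1/2$ on the support of $g$. Hence

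$$\chi^2(f_t\|f_0)\lesssim\pi_{l(t)}\le\rho^{1/\kappa}(1+4|t|/\rho)^{(q+1)/(q-1)}.$$

The variable $t/\rho$ is sub-Gaussian, so the one-observation divergence is at most $C\rho^{1/\kappa}$. Fano's inequality applies with $\rho=c\min\{(kL/n)^\kappa,k^{-1/2}\}$. Taking $k=\min(s-1,\lfloor\eta_1^{-2}\rfloor)$ gives the lower bound $c\min\{(sL/n)^\kappa,\eta_1\}$. The larger of the two bounds is of order $r_n$. ∎

### B.5 Proof of Proposition 6

(a) Let $r=C'\sqrt s$ with $C'$ large. Multiply $(\widehat\gamma-\theta^*,\widehat\delta-\delta^*)$ by the largest factor in $(0,1]$ for which the resulting pair $(v_1,v_2)$ satisfies $\|v_1\|_1\le r$ and $\|v_1+v_2\|_2\le c_0$. By convexity, the objective at the scaled point is no larger than at $(\theta^*,\delta^*)$.

Apply Lemma 13 with $\beta^\circ=\beta^*$ and $T=2K+\{v:\|v\|_1\le r\}$, for which $\bar w(T)\lesssim(1+r)\sqrt L$. This gives

$$c\|v_1+v_2\|_2^2+\lambda_0\|v_1\|_1\le\lambda_0(1+r)/4+2\lambda_0\sqrt s\|v_1\|_2\le\lambda_0r/2.$$

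The last step uses $\|v_1\|_2\le c_0+\|v_2\|_2\lesssim1$. Neither constraint is active, so the scaling factor is one. Thus $\|\Delta\|_2^2\lesssim\sqrt{sL/n}$, which is all that the proof of (10) requires.

(b) Corollary 2 gives $\|\delta^*\|_1\lesssim1$. Lemma 14(b) with $\beta^\circ=\gamma=\beta^*$ and $S=\operatorname{supp}(\theta^*)$ proves (9), and (10) follows as before. For (11), use the Huber case with $\theta^\circ=\widehat\beta-\delta^*$, $\gamma=-\delta^*$ and $S=\varnothing$, noting that $\sigma(L)\le2\eta_1^2$.

Finally, if $q=2$ and $\tau\asymp\sqrt{n/L}$, then $\tau^{-1}+\sigma(L)\lesssim\sqrt{L/n}$. The proof of (10) is unchanged. ∎

### B.6 Proof of Theorem 7

Condition on a pilot fold on which (9), (10) and $\|\widehat\Sigma-\Sigma\|_{\max}\lesssim\sqrt{L/n}$ hold. By Theorem 3 and Bernstein's inequality, this event has probability tending to one. Since $u$ is feasible,

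$$\|\Sigma\widehat u-a\|_\infty\le2A\|\widehat\Sigma-\Sigma\|_{\max},\qquad\|\widehat u-u\|_2^2\lesssim\|\widehat u-u\|_1\|\Sigma\widehat u-a\|_\infty\lesssim\sqrt{L/n}.$$

Let $z=\mathbb E\{Xb(X,X^{\mathrm T}\Delta)\}/\alpha$. By (8) and Condition 1, $\|z\|_2\lesssim\|\Delta\|_2^2\lesssim\sqrt{L/n}$. By (2), the conditional bias of the main-fold estimator is

$$(\Sigma\widehat u-a)^{\mathrm T}(\theta^*-\widehat\theta)-(\widehat u-u)^{\mathrm T}z-a^{\mathrm T}\Sigma^{-1}z.$$

The first two terms are $O\{sL/n+(L/n)^{3/4}\}=o(n^{-1/2})$.

The conditional $L^2$-norm of $\widehat g_i-u^{\mathrm T}X_i\xi_i$ is at most

$$C(\|\widehat u-u\|_2+\|\Delta\|_2+\|\widehat\theta-\theta^*\|_2)=o(1).\tag{20}$$

Chebyshev's inequality now proves (12), with $B_n$ the average of $-\sqrt n\,\Sigma^{-1}z$ over the two folds.

Condition 2 gives $\mathbb P\{\varepsilon\le-\alpha/(2A)|X\}\ge\alpha/2$, while $\mathbb P(\varepsilon\ge0|X)=1-\alpha$. Hence $\operatorname{var}(\xi|X)\ge c$. It follows that $u^{\mathrm T}X\xi$ has variance of order one and a bounded third moment. Lyapunov's theorem applies, and (20) with the law of large numbers shows that $\widehat\sigma^2$ is consistent for this variance.

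Finally, Bessel's inequality gives, for each $x>0$,

$$\frac1m\sum_j\mathbb P(|a_j^{\mathrm T}B_n|>x)\le\frac{CL}{mx^2}+o(1)\to0.$$

Together with (12), this proves the last assertion. ∎

### B.7 Proof of Theorem 8

Consider one assignment of the folds, and put $N=n/2$. With probability tending to one, (9) gives $\|\Delta\|_2^2=O(\sqrt{\log(n)/n})$. Thus $\|\Delta\|_2=o(h)$ and $h\|\Delta\|_2^2=o(n^{-1/2})$.

*The pilot quantities.* Let $H=\mathbb E\{f(0|X)XX^{\mathrm T}\}\succeq A^{-2}I$. Given $\widehat\beta$, Condition 2 yields

$$|\mathbb E(k_i|X_i)-f(0|X_i)|\le A(h+|X_i^{\mathrm T}\Delta|).\tag{21}$$

The vectors $k_i^{1/2}X_i$ have sub-Gaussian norm $O(h^{-1/2})$. Bernstein's inequality on a net of the sphere gives

$$\|\widehat H-H\|_2=O_{\mathbb P}(h+\|\Delta\|_2+h^{-1}\sqrt{p/n})=O_{\mathbb P}(h).$$

The mean score is $\mathbb E[X\{F(X^{\mathrm T}\Delta|X)-\alpha\}]=H\Delta+O(\|\Delta\|_2^2)$ in Euclidean norm. Given $(\widehat\beta,\widehat H)$ and the main fold, $d_1$ and $d_2$ are therefore independent. Their covariance matrices have norm $O_{\mathbb P}(1/n)$, and their common mean $\bar d$ satisfies

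$$\|\bar d-\Delta\|_2=O_{\mathbb P}(h\|\Delta\|_2).\tag{22}$$

*The weights.* We have $\|\widetilde\Sigma-\Sigma\|_2=o_{\mathbb P}(1)$ and $\max_i\|X_i\|_2^2=O_{\mathbb P}(p+\log n)$. Hence $N^{-1}\sum_iw_i^2=a^{\mathrm T}\widetilde\Sigma^{-1}a\asymp1$, and all matrices $\widetilde\Sigma_{-i}=\widetilde\Sigma-X_iX_i^{\mathrm T}/N$ have bounded inverses, with probability tending to one.

The Sherman–Morrison formula gives $|w_i|\le|a^{\mathrm T}\widetilde\Sigma_{-i}^{-1}X_i|$. Since $X_i$ is independent of $\widetilde\Sigma_{-i}$, a union bound yields $\max_i|w_i|=O_{\mathbb P}(\sqrt{\log n})$.

*The remainder.* Define

$$\Omega=\frac1{2\alpha N}\sum_iw_ik_iX_iX_i^{\mathrm T},\qquad e_i=Z_i(\widehat\beta)-Z_i(\beta^*)+\frac{k_i}{2\alpha}(X_i^{\mathrm T}\bar d)^2.$$

The error of (7) equals

$$\frac1N\sum_iw_i\xi_i+\frac1N\sum_iw_ie_i+(d_1^{\mathrm T}\Omega d_2-\bar d^{\mathrm T}\Omega\bar d).\tag{23}$$

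We have $\|\Omega\|_2=O_{\mathbb P}(\log^{3/2}n)$. The last term of (23) is conditionally centered, with standard deviation

$$O_{\mathbb P}\big(\|\Omega\bar d\|_2/\sqrt n+\|\Omega\|_F/n\big)=O_{\mathbb P}\big\{\log^{3/2}n\,(\|\Delta\|_2/\sqrt n+\sqrt p/n)\big\}=o_{\mathbb P}(n^{-1/2}).$$

For the middle term, condition on the pilot fold. Equations (2), (8), (21) and (22) show that $\mathbb E(e_i|X_i)$ has $L^2$-norm $O_{\mathbb P}(h\|\Delta\|_2^2)$. By Cauchy–Schwarz, its weighted average is $o_{\mathbb P}(n^{-1/2})$. Given also the main-fold covariates, the centered part has variance at most

$$N^{-2}\max_iw_i^2\sum_i\mathbb E(e_i^2|X_i)=O_{\mathbb P}\Big\{\frac{\log n}n\Big(\|\Delta\|_2^2+\frac{\|\Delta\|_2^4}h\Big)\Big\}=o_{\mathbb P}(1/n).$$

Combining the folds gives $\widetilde\omega-\omega^*=n^{-1}\sum_{i=1}^nw_i\xi_i+o_{\mathbb P}(n^{-1/2})$, which is the oracle equivalence.

*Normality.* Given all covariates, the variables $w_i\xi_i$ are independent and centered. Their average variance is of order one, and $n^{-3/2}\sum_i|w_i|^3=o_{\mathbb P}(1)$. Lyapunov's theorem gives asymptotic normality. By the von Bahr–Esseen inequality with exponent $3/2$, $n^{-1}\sum_iw_i^2\xi_i^2$ is consistent for the average variance.

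The hat matrices have rank $p$, so $\sum_i(\widehat\xi_i-\xi_i)^2=O_{\mathbb P}(p+\sqrt{n\log n})$. Therefore $n^{-1}\sum_iw_i^2(\widehat\xi_i-\xi_i)^2=o_{\mathbb P}(1)$, and $\widetilde\sigma^2$ is consistent as well. ∎

### B.8 Proofs of Theorem 9 and Proposition 11

We use a sparse mixture, as in Ingster et al. (2010) and Cai and Guo (2017). The construction must keep both functions in (1) exactly linear.

Let $t_0=\min(\alpha,1-\alpha)/2$. Choose bounded functions $g_0,g_1,g_2$ on $[-\alpha,1-\alpha]$, each with integral zero, having the following properties.

| | Value on $[-t_0,t_0]$ | $\int_{y<0}g$ | $\int_{y<0}yg$ |
|---|---|---|---|
| $g_0$ | $1$ | $0$ | $0$ |
| $g_1$ | $0$ | $-1$ | $0$ |
| $g_2$ | $0$ | $0$ | $1$ |

Functions that are affine on each of the two outer intervals suffice.

Choose $j\ge2$ maximizing $|a_j|$. Put $z=c_1\varsigma W_j$, where $\varsigma\in\{-1,1\}$ satisfies $\varsigma a_ja_1\ge0$. Let $S$ be a uniform $k$-subset of the remaining $N=p-2$ slope indices. Set $t=\rho k^{-1/2}\sum_{l\in S}W_l$ and $m=\mathbb Et^2=\rho^2$. On $[-\alpha,1-\alpha]$, define

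$$p_0(y|X)=1+zg_0(y),\qquad p_S(y|X)=p_0(y|X)+(1+z)\Big\{tg_1(y)+\frac{m-t^2}2g_2(y)\Big\}.$$

Choose small constants $c_1$ and $t_1\le t_0/2$. If $|t|\le t_1$ almost surely, both functions are densities with values in $[1/2,3/2]$. Direct integration gives

$$\int_{-\alpha}^tp_S\,dy=\alpha,\qquad\frac1\alpha\int_{-\alpha}^typ_S\,dy=-\frac\alpha2+\frac{(1+z)m}{2\alpha}.$$

Under $p_0$, the quantile is zero and the ES is $-\alpha/2$. All these laws satisfy (1) and Conditions 2 and 3, with $\|\theta^*\|_0\le2$. All alternatives share one value of $\theta^*$, and the corresponding $a^{\mathrm T}\theta^*$ differs from its null value by at least $cm\|a\|_\infty$.

Let $\mathcal R_S$ be the one-observation likelihood ratio. Then $\mathbb E_0(\mathcal R_S-1)^2\le C\rho^2$. Under the null and given $(Y,W_j)$, $\mathcal R_S-1$ is a centered symmetric function of the i.i.d. variables $(W_l)_{l\in S}$. The covariance inequality of Hoeffding (1948, Theorem 5.1) gives

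$$\mathbb E_0(\mathcal R_S\mathcal R_{S'})\le1+C\rho^2|S\cap S'|/k.$$

The moment generating function of $|S\cap S'|$ is at most that of a $\mathrm{Binomial}(k,k/N)$ variable (Hoeffding, 1963, Theorem 4). The divergence of the $n$-sample mixture from the null therefore satisfies

$$1+\chi^2\le\exp\Big\{\frac{k^2}N\big(e^{Cn\rho^2/k}-1\big)\Big\}\le e\quad\text{whenever}\quad Cn\rho^2\le k\log(1+N/k^2).\tag{24}$$

The total variation distance is then at most $\sqrt{e-1}/2<2/3$. By Le Cam's argument, every estimator errs by at least half the separation with probability at least $1/6$ under one of these laws.

*Theorem 9.* Put $\ell=\log(e+p/n)$, $k=\lceil\sqrt{n/\ell}\rceil$ and $\rho^2=c\sqrt{\ell/n}$. Then $k\le2\sqrt{n/\ell}$, and $|t|\le B\rho\sqrt k\le t_1$ for small $c$. Also $N/k^2\ge p/(8n)$, so $\log(1+N/k^2)\gtrsim\ell$ and (24) holds. This proves the theorem.

*Proposition 11.* Let the $W_l$ be independent signs under the null. Take $k=n$ and let $\rho$ be a small constant. Under alternative $S$, condition the design on $E_S=\{|t|\le t_1\}$, and redefine $m=\mathbb E(t^2|E_S)$. Then

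$$\mathbb P(E_S^c)\le\rho^2/t_1^2,\qquad m\ge\rho^2-3\rho^4/t_1^2\ge\rho^2/2,\qquad\mathbb E(t|E_S)=0.$$

Conditioning on $E_S$ changes sub-Gaussian norms by at most a constant factor. By Cauchy–Schwarz, it keeps $\lambda_{\min}(\Sigma)\ge1/2$ for small $\rho$. So Condition 1 holds.

The likelihood ratio is now $\mathbb 1_{E_S}p_S/\{\mathbb P(E_S)p_0\}$. It is still symmetric, has conditional mean one, and satisfies $\mathbb E_0(\mathcal R_S-1)^2\le C\rho^2$. Since $N\ge k^2$, (24) holds for a constant $\rho$. The separation in $\theta^*$ is a positive constant. ∎

## Appendix C. Proof of Technical Lemmas

### C.1 Proof of Lemma 12

For positive definite $\Gamma$, let $u(x,\Gamma)=\mathbb E\varphi(x+\Gamma^{1/2}G)$. This function is smooth, convex and Lipschitz in $x$, and satisfies $\partial u/\partial\Gamma=\nabla_x^2u/2$. Put $\Gamma_t=\epsilon I+\int_t^{\bar t}V_r^0dr$. By Itô's formula, $u(S_t,\Gamma_t)$ has drift $\operatorname{tr}\{\nabla_x^2u\,(V_t-V_t^0)\}/2\ge0$. Take expectations and let $\epsilon\downarrow0$. ∎

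### C.2 Proof of Lemma 13

Let $\mathbb P_n$ denote the average over the relevant subsample. Suppose that $(X_i,g_i)$ are i.i.d., where each $g_i$ is a 1-Lipschitz function with $g_i(0)=0$. With probability at least $1-1/p$,

$$\sup_{v\in T}|(\mathbb P_n-\mathbb E)g(X^{\mathrm T}v)|\lesssim\bar w(T)/\sqrt n.\tag{25}$$

To see this, use symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12). They bound the $L$-th moment norm of the supremum by four times that of $\sup_T|\mathbb P_n\epsilon X^{\mathrm T}v|$, with independent signs $\epsilon_i$. By Talagrand's comparison inequality (Vershynin, 2018, Section 8.6), the latter variable is at most $C\{w(T)+x\sup_T\|v\|_2\}/\sqrt n$ with probability at least $1-2e^{-x^2}$. Markov's inequality then gives (25). For the finite convex hulls in the lemma, $\bar w(T)\lesssim r\sqrt D$.

*Quantile case.* Equations (2) and (8) give $\mathbb E\mathcal D(v)\ge c\|v\|_2^2-C\eta^2$ for $\|v\|_2\le c_0$. Apply (25).

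*Huber case.* Put $\zeta=Z(\widehat\beta)-X^{\mathrm T}\theta^\circ$. Then $|\zeta|\le|\xi|+|X^{\mathrm T}\Delta|/\alpha+|X^{\mathrm T}(\theta^\circ-\theta^*)|$. Conditions 1 and 3 imply

$$\mathbb E(|\zeta|^q|X^{\mathrm T}v|^k)\le C^{k+1}k!\,\|v\|_2^k,\qquad k\ge0.\tag{26}$$

For $\tau\ge2$, integrating $\ell_\tau''$ twice gives

$$\ell_\tau(\zeta-t)-\ell_\tau(\zeta)\ge-\psi_\tau(\zeta)t+\mathbb 1(|\zeta|\le\tau/2)\ell_1(t).$$

Set $t=X^{\mathrm T}v$. Since $\ell_1(t)\ge(t^2-|t|^3)/2$ and $\mathbb P(|\zeta|>\tau/2)\lesssim\tau^{-q}$, the last term has mean at least $c\|v\|_2^2$ when $\|v\|_2\le c_0$ and $\tau\ge C$. It is 1-Lipschitz in $t$, so (25) bounds its fluctuation by $Cr\sqrt{D/n}\le Cr\sigma(D)$.

For the linear term, (2), (8), (26) and $|\psi_\tau(\zeta)-\zeta|\le\tau^{1-q}|\zeta|^q$ give $|\mathbb E\psi_\tau(\zeta)X^{\mathrm T}v|\lesssim\eta\|v\|_2$. Moreover, $|\psi_\tau(\zeta)|^k\le\tau^{k-q}|\zeta|^q$ for $k\ge2$. Bernstein's inequality, (26) and a union bound over the $e^D$ vertices bound the fluctuation of this term by $Cr\sigma(D)$, with probability at least $1-2/p$. Young's inequality applied to $\eta\|v\|_2$ completes the proof. ∎

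### C.3 Proof of Lemma 14

(a) Let $r=C'\{\eta+\sigma(D)\}\le c_0$ with $C'$ large. Using $1/2$-nets of the unit spheres, the set $\{v\in\mathcal V:\|v\|_2\le r\}$ lies in the convex hull of at most $(5e)^D$ vectors of norm $2r$. Lemma 13 gives $\mathcal D(v)>0$ for all $v\in\mathcal V$ with $\|v\|_2=r$. Since $\mathcal D$ is convex and $\mathcal D(0)=0$, we must have $\|\widehat v\|_2<r$.

(b) Let $r=C'\mathcal E/\lambda$. Let $v$ be the largest multiple $t\widehat v$, with $t\le1$, satisfying $\|v\|_1\le r$ and $\|v\|_2\le c_0$. Convexity gives $\mathcal D(v)+\lambda\|\gamma+v\|_1\le\lambda\|\gamma\|_1$. Also,

$$\|\gamma+v\|_1-\|\gamma\|_1\ge\|v\|_1-2|S|^{1/2}\|v\|_2-2\|\gamma_{S^c}\|_1.$$

Apply Lemma 13 to the $\ell_1$-ball of radius $r$, which has $2p$ vertices. With Young's inequality, this yields

$$(c/2)\|v\|_2^2+\lambda\|v\|_1\le C\mathcal E+\lambda r/4\le\lambda r/2.$$

Neither constraint is active when $\mathcal E$ is small. Hence $v=\widehat v$, and both bounds follow. ∎
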